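\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Parity Checks, Codes, and One-Layer Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer transformer cannot compute PARITY, so it cannot verify a parity bit. Error-correcting codes impose many parity checks at once. We ask which binary linear codes a one-layer transformer can recognize. The usual measures of hardness do not settle this: membership in a good code can have exponentially small average sensitivity, Split-VC dimension one, and constant threshold degree.

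We determine the optimal trade-off between dimension and distance, up to polylogarithmic factors. If a fixed one-layer softmax transformer, with infinite precision and an arbitrary input embedding, recognizes a linear code of length $n$, dimension $k$ and distance $\Delta$, then
\[
k\le n/\Delta+\sqrt n\,(\log n)^{O(1)}.
\]
The first term is what one gets by writing every bit $\Delta$ times, and we show that the code must contain a repetition code of almost the same dimension. In particular, no asymptotically good linear code can be recognized in one layer. The second term is also needed: two heads recognize linear codes with distance $\Omega(n)$ and dimension $\Omega(\sqrt n)$, as well as the Hadamard code. The proof rests on a new result about polynomials in Fourier-sparse real functions.
\end{abstract}

\section{Introduction}

Suppose that a neural network receives a long message and has to say whether it arrived intact. The cheapest safeguard is a parity bit. If the network cannot check a parity bit, the sender may write the message twice and let the network compare the copies, at the cost of half of the bandwidth. Coding theory offers many better schemes, most of them given by systems of parity checks. Which of them can the network use? This is a question about expressivity, and we study it for transformers with one layer.

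The case of a single check is the PARITY task. \citet{hahn} proved that transformers with unique hard attention cannot solve it, and \citet{chiang} solved it with two softmax layers. \citet{ksw} showed that one softmax layer is not enough. They observed that the answer of a one-layer transformer depends only on the signs of a few polynomials in a few affine functions of the input. With a theorem of \citet{kane}, this bounds its average sensitivity by $\sqrt n(\log n)^{O(1)}$. The recent proof of the asymptotic Gotsman--Linial conjecture \citep{openai} removes the logarithms. \citet{hsu} and \citet{rajaraman} used degree arguments to bound the number of heads needed for PARITY. \citet{order} separated one head from two by a Ramsey argument.

One might expect that adding checks can only make the task harder. However, the indicator of a code of length $n$, dimension $k$ and distance at least $2$ has average sensitivity $2n\cdot 2^{k-n}$. This is at most $2$ as soon as there are $\log_2 n$ independent checks. The Split-VC dimension, which also gives lower bounds at infinite precision \citep{strassen,dooley}, is at most $1$ for every linear code. Indeed, two assignments to a set of positions have either the same completions to a codeword or no common ones. A code with checks on four bits is defined by one polynomial inequality of degree four, so threshold degree is no obstacle either. Finally, communication arguments \citep{sanford} need a bound on the precision. In fact, the expectation is false: we will see that one layer recognizes the Hadamard code.

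\paragraph{Our results.}
We show that a linear code recognized by a one-layer transformer is a repetition code, apart from $\sqrt n(\log n)^{O(1)}$ dimensions. Consequently, its dimension is at most $n/\Delta+\sqrt n(\log n)^{O(1)}$, where $\Delta$ is its distance. PARITY is the case $k=n-1$, $\Delta=2$. More generally, no linear code that detects a single error and has rate above $1/2+o(1)$ can be recognized, so writing the message twice is asymptotically optimal. For codes with constant rate and linear distance, a one-layer transformer that accepts all codewords must accept exponentially more words that are not codewords.

Our second contribution is a matching construction. Besides repetition codes, one layer with two heads recognizes codes with distance $\Omega(n)$ and dimension $\Omega(\sqrt n)$. Thus, for every $\Delta$ up to a constant fraction of $n$, the best dimension is $n/\Delta+\sqrt n$ up to a polylogarithmic factor. For $\Delta\le n^{1/2-\varepsilon}$ it is $(1+o(1))n/\Delta$. Both results concern transformers of fixed size with arbitrary input embeddings and exact arithmetic, as in the lower bound of \citet{ksw}.

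The main difficulty is that a good code offers no independent bits or blocks to flip. We pass to affine subspaces of the code instead. This approach comes from work on parity decision trees, where \citet{twxz} showed that a Boolean function with $n$ nonzero Fourier coefficients is constant on an affine subspace of codimension $O(\sqrt n)$; see also \citet{stv} and \citet{mande}. We need an analogue for several real functions and an arbitrary polynomial, with no bound on the magnitudes of the coefficients.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} gives the definitions. Section~\ref{sec:lower} proves the bound on the dimension, and Section~\ref{sec:construction} gives the constructions. Two auxiliary lemmas are proved in the Appendix.

\section{Background}\label{sec:background}

\paragraph{Basic Notation.}
We identify $\{0,1\}$ with $\F$. The Euclidean norm is $|\cdot|$ and the closed unit ball is $\B$. We write $\tO(\sqrt n)$ for $\sqrt n(\log n)^{O(1)}$ and assume that $n$ is large. Hidden constants, including the exponent of the logarithm, may depend on the parameters that are declared fixed.

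\paragraph{Transformers.}
We use the model of \citet{ksw}. On a sequence $\alpha_1,\dots,\alpha_n\in\R^d$, an \emph{attention head} with matrices $Q,K,V$ outputs at position $j$ the vector
\[
\frac{\sum_{i=1}^n \exp(\langle K\alpha_i,Q\alpha_j\rangle/\sqrt d)\,V\alpha_i}{\sum_{i=1}^n \exp(\langle K\alpha_i,Q\alpha_j\rangle/\sqrt d)}.
\]
A \emph{layer} applies a linear map to the outputs of its heads, adds $\alpha_j$, and applies a feed-forward network with one hidden ReLU layer. On input $x\in\{0,1\}^n$, a \emph{transformer} starts from $\alpha_i=\mathrm E(x_i,i,n)$, where the \emph{embedding} $\mathrm E$ is an arbitrary function. It applies its layers and maps the last vector linearly to scores of tokens. It \emph{accepts} $x$ if the token $1$ has the strictly largest score. The dimension, the number of heads and the weights do not depend on $n$. With one layer only the last position matters, so causal masking would change nothing.

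We use just one fact about this model.

\begin{theorem}[{\citealp[Lemma 2 and Section 3.2]{ksw}}]\label{thm:ksw}
For every one-layer transformer $T$ there are polynomials $P_1,\dots,P_s\in\R[z_1,\dots,z_r]$ with the following property. For every $n$ there is an affine map $\ell\colon\R^n\to\R^r$ such that, for $x\in\{0,1\}^n$, the signs ($-$, $0$ or $+$) of $P_1(\ell(x)),\dots,P_s(\ell(x))$ determine whether $T$ accepts $x$.
\end{theorem}

Here $\ell$ lists $x_n$ and, for both possible values of $x_n$, the vector $\alpha_n$ and the numerators and denominators of the heads. Acceptance is a fixed first-order condition on these numbers, and quantifier elimination gives the polynomials.

\paragraph{Codes and Flats.}
A \emph{linear code} of length $n$ is a subspace $C\subseteq\F^n$. Its \emph{distance} is the least Hamming distance between two of its words. A family of codes is \emph{good} if both $\log|C|$ and the distance are $\Omega(n)$. A transformer \emph{recognizes} $C$ if the words of length $n$ that it accepts are exactly those of $C$. By a \emph{repetition code} we mean the span of words with pairwise disjoint supports.

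A \emph{flat} is an affine subspace of a finite vector space over $\F$. Given a flat $U\subseteq\F^n$, discard the positions that are constant on $U$. Split the others into \emph{blocks} $I_1,\dots,I_N$, putting $i$ and $j$ together if $x_i\oplus x_j$ is constant on $U$. For any $p\in U$, let
\[
\hull(U)=p+\mathrm{span}\{\mathbf 1_{I_1},\dots,\mathbf 1_{I_N}\}.
\]
This translate of a repetition code contains $U$, so $N\ge\dim U$.

\paragraph{Fourier-Sparse Maps.}
Let $U=p+U_0$ be a flat with base point $p$, and let $U_0^*$ be the dual of the linear space $U_0$. Every map $X\colon U\to\R^r$ has a unique expansion
\[
X(p+y)=\sum_{a\in U_0^*}(-1)^{a(y)}v_a,\qquad v_a\in\R^r.
\]
We call $X$ \emph{$n$-sparse} if $v_a\ne0$ for at most $n$ nonzero $a$. A change of the base point only changes the signs of some $v_a$ with $a\neq0$. A subflat of codimension $t$ is obtained by fixing the values of all functionals in a $t$-dimensional subspace $W\subseteq U_0^*$. If it contains the base point, the coefficients of the restriction of $X$ are the sums of the $v_a$ over the cosets of $W$. Hence restriction preserves $n$-sparsity, and it does not increase $\sum_{a\ne0}\|v_a\|$ for any seminorm.

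Under the uniform distribution on $U$, the map $X$ has mean $m_U=v_0$ and covariance $\Sigma_U=\sum_{a\ne0}v_av_a^\top$. We associate with it a zonotope and an ellipsoid:
\[
\cZ_U=\Big\{v_0+\sum_{a\ne0}z_av_a:\ |z_a|\le1\Big\},\qquad
\cE_U(K)=\Big\{v_0+\sum_{a\ne0}z_av_a:\ \sum_{a\neq 0}z_a^2\le K^2\Big\}=m_U+K\Sigma_U^{1/2}\B .
\]
For $n$-sparse $X$ we have $\cE_U(1)\subseteq\cZ_U\subseteq\cE_U(\sqrt n)$, and $\cZ_{U'}\subseteq\cZ_U$ for every subflat $U'$. By Chebyshev's inequality, any random vector with mean $m_U$ and covariance $\Sigma_U$ lies in $\cE_U(K)$ with probability at least $1-r/K^2$.

\section{One-layer Transformers Cannot Recognize Good Linear Codes}\label{sec:lower}

Our main tool says that a small restriction makes the sign of a polynomial constant on a whole ellipsoid, including the points that are not values of $X$.

\begin{lemma}\label{lem:main}
Fix $r,D,K\ge1$. Let $X\colon U\to\R^r$ be $n$-sparse and let $P$ be a polynomial on $\R^r$ of degree at most $D$. Then $U$ has a subflat $U'$ of codimension $\tO(\sqrt n)$ such that $P$ is either identically zero or nowhere zero on $\cE_{U'}(K)$.
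\end{lemma}

The bound does not depend on the coefficients of $X$ and $P$. From this lemma we obtain the structure of recognizable codes.

\begin{theorem}\label{thm:main}
Fix a one-layer transformer $T$. Let $C\subseteq\F^n$ be a linear code of dimension $k$ and distance $\Delta$.
\begin{enumerate}
\item[(a)] If $T$ accepts all words of $C$, then there is a flat $U\subseteq C$ of dimension at least $k-\tO(\sqrt n)$ such that $T$ accepts at least $99\%$ of $\hull(U)$.
\item[(b)] If $T$ recognizes $C$, then $C$ contains a repetition code of dimension at least $k-\tO(\sqrt n)$. In particular,
\[
k\le n/\Delta+\tO(\sqrt n).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:good}
No one-layer transformer recognizes a good family of linear codes. If it accepts all words of each code $C$ in such a family, then it accepts at least $2^{\Omega(n)}|C|$ words of the same length.
\end{corollary}

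\begin{remark}
If $P(X)\equiv0$ and $K>\sqrt r$, the first alternative of Lemma~\ref{lem:main} must hold, because the ellipsoid contains a value of $X$. For $P(z)=z^2-1$ this gives the result of \citet{twxz} quoted above, up to logarithms. For $P(z_1,z_2)=z_1z_2$ it says that, of two $n$-sparse real functions with disjoint supports, one vanishes on a flat of codimension $\tO(\sqrt n)$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:main}}

We need two lemmas, proved in the Appendix. The first says that, modulo a small subspace, a typical sum of $D$ vectors determines its summands.

\begin{lemma}\label{lem:sidon}
Fix $D\geq 1$. Let $\mu$ be a distribution on at most $n$ vectors of a space over $\F$, and let $0<\delta<1$. There are a subspace $W$ of dimension $O(\delta^{-3/2}\sqrt n\log n)$ and a set $G$ of $D$-tuples with $\mu^D(G)\ge1-\delta$ such that any two tuples in $G$ with the same sum coincide modulo $W$, up to the order of their entries.
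\end{lemma}

The second says that we can move the mean to a prescribed point, unless the covariance degenerates.

\begin{lemma}\label{lem:steer}
Fix $r,L\ge1$ and $\varepsilon>0$. Let $Y\colon U\to\R^r$ be $n$-sparse, with mean $0$ and covariance $I$, and let $|y_0|\le L$. There is a subflat of codimension $O(\sqrt n)$ on which the mean $m$ and the covariance $\Sigma$ of $Y$ satisfy
\[
\tr\Sigma\le2r+1,\qquad |\Sigma(m-y_0)|\le\varepsilon .
\]
\end{lemma}

The plan is to move the mean away from the zeros of $P$. Each failed attempt shrinks the covariance. A priori this could happen many times, since the coefficients may live on many different scales. Steps 1 and 2 ensure that only $O(\log n)$ scales matter, and Step 3 carries out the plan.

For a subflat $U'$ on which $X$ has coefficients $v_a$, consider the polynomial
\[
F_{U'}(z)=P\Big(v_0+\sum_{a\ne0}z_av_a\Big)
\]
in formal variables $z_a$. It has at most $M=(n+1)^D$ monomials. The absolute values of its coefficients do not depend on the base point. Passing to the subflat through the base point given by a subspace $W$ amounts to setting $z_a=1$ for $a\in W$ and identifying the variables in each other coset of $W$. Thus the monomials are split into groups, and the coefficients in each group are added. For a parallel subflat, the groups are the same and the coefficients are added with some signs.

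Let $\sigma=\max_U|P(X)|$, and let $p\in U$ be a point where the maximum is attained. We use $p$ as the base point of every flat containing it.

\paragraph{Step 1: removing large cancellations.}
We find a subflat $U_1\ni p$ of codimension $\tO(\sqrt n)$ such that
\begin{equation}\label{eq:l1}
\text{the absolute values of the coefficients of $F_{U_1}$ sum to at most $4M\sigma$.}
\end{equation}
Take any $\theta>4M\sigma$. The function $\psi(c)=\min(|c|/\theta,1)$ is subadditive and nondecreasing in $|c|$. Let $\Psi(U')$ be the sum of $\psi(c)$ over the coefficients $c$ of $F_{U'}$. We claim that every subflat $U'\ni p$ has a subflat $U''\ni p$ of codimension $\tO(\sqrt n)$, uniformly in $\theta$, with
\begin{equation}\label{eq:halve}
\Psi(U'')\le\Psi(U')/2+1/4 .
\end{equation}
Since $\Psi(U)\le M$, after $O(\log n)$ applications we get $\Psi<1$. The absolute values of the coefficients then sum to less than $\theta$. There are finitely many subflats, so letting $\theta\to4M\sigma$ gives \eqref{eq:l1}.

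To prove the claim, let $v_a$ be the coefficients of $X$ on $U'$. Put $u_0=(1,v_0)$ and $u_a=(0,v_a)$ for $a\ne0$, and let $A=\{a:u_a\ne0\}$. Let $\widetilde P$ be the symmetric $D$-linear form on $\R^{r+1}$ with $\widetilde P((1,x),\dots,(1,x))=P(x)$. For $\tau=(a_1,\dots,a_D)\in A^D$ put $b_\tau=\widetilde P(u_{a_1},\dots,u_{a_D})$. With $z_0=1$, we have
\[
F_{U'}=\sum_{\tau\in A^D} b_\tau z_{a_1}\cdots z_{a_D}.
\]
Each monomial comes from at most $D!$ tuples, all with the same $b_\tau$. Hence $\sum_\tau\psi(b_\tau)\le D!\,\Psi(U')$.

We now bound $\psi(b_\tau)$ by a product distribution, using a peeling argument known from the theory of coresets \citep{varadarajan}. Split $A$ into sets $A_1,A_2,\dots$ as follows. Among the vectors $u_a$ not used yet, choose a basis of their span of maximal volume, and let $A_j$ be its index set. If $a\in A_j$ and $i\le j$, then by Cramer's rule $u_a$ is a combination of the vectors indexed by $A_i$, with coefficients in $[-1,1]$. So, for every linear functional $\varphi$,
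\[
\psi(\varphi(u_a))\le\frac1j\sum_{a'\in A}\psi(\varphi(u_{a'})).
\]
Let $S=\sum_j|A_j|/j=O(\log n)$, and define a distribution by $\mu(a)=1/(jS)$ for $a\in A_j$. Applying the last inequality to each argument of $\widetilde P$ in turn gives
\[
\psi(b_\tau)\le S^D\mu^D(\tau)\cdot D!\,\Psi(U').
\]

Apply Lemma~\ref{lem:sidon} to $\mu$ with $\delta=1/(4D!S^D)$, and let $U''\ni p$ be the subflat given by $W$. Then $\sum_{\tau\notin G}\psi(b_\tau)\le\Psi(U')/4$. Consider the tuples with a given sum $a_1+\dots+a_D$. Their values $b_\tau$ add up to a Fourier coefficient of $P(X)$ on $U'$, which is at most $\sigma$ in absolute value. Those of them that lie in $G$ all contribute to the same monomial of $F_{U''}$. Their total contribution is this Fourier coefficient minus the values $b_\tau$ of the remaining tuples with that sum. There are at most $M$ possible sums, so subadditivity gives
\[
\Psi(U'')\le M\sigma/\theta+2\sum_{\tau\notin G}\psi(b_\tau)\le1/4+\Psi(U')/2 .
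\]
This proves \eqref{eq:halve}, and hence \eqref{eq:l1}.

If $\sigma=0$, then $F_{U_1}=0$, so $P$ vanishes on $\cE_{U_1}(K)$ and we are done. Otherwise we scale $P$ so that $\sigma=1$.

\paragraph{Step 2: making the size of $P$ stable.}
Let $t=\lceil\sqrt n\log^2n\rceil$. We find a subflat $U_2\subseteq U_1$ of codimension $O(t\log n)$ such that
\begin{equation}\label{eq:stable}
n^{-c_1}\le\max_{\cZ_{U'}}|P|\le n^{c_1}\qquad\text{for all subflats $U'$ of codimension at most $t$ in $U_2$,}
\end{equation}
where $c_1$ depends only on $D$. The subflat $U'$ need not contain $p$.

Let $\Lambda(U')$ be the sum of $|c|^{1/2}$ over the coefficients $c$ of $F_{U'}$. By \eqref{eq:l1}, we have $\Lambda(U_1)\le2M^{3/2}$. If $p\in U'$, then $|F_{U'}(1,\dots,1)|=1$, and so $\Lambda(U')\ge1$. Starting from $U_1$, pass as long as possible to a subflat through $p$ of codimension at most $t$ on which $\Lambda$ is at most $7/8$ of its current value. This stops after $O(\log n)$ steps, at a flat $U_2$.

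Take $U'\subseteq U_2$ of codimension at most $t$, and consider the corresponding groups of monomials of $F_{U_2}$. For a group $g$, let $\alpha_g$ be the largest value of $|c|^{1/2}$ in it, and let $\beta_g$ be the sum of the other values. Then $\Lambda(U_2)=\sum_g(\alpha_g+\beta_g)$. Any signed sum $c_g$ of the coefficients in $g$ satisfies
\[
\alpha_g-\beta_g\le|c_g|^{1/2}\le(\alpha_g^2+\alpha_g\beta_g)^{1/2}\le\alpha_g+\beta_g/2 .
\]
Apply the upper bound to the flat through $p$ parallel to $U'$. Since the process has stopped, we get $\sum_g\beta_g\le\Lambda(U_2)/4$. The lower bound now gives $\Lambda(U')\ge\Lambda(U_2)/2\ge1/2$.

So some coefficient of $F_{U'}$ has absolute value at least $1/(4M^2)$. Set to zero all variables outside its monomial. Norms on polynomials of degree at most $D$ in at most $D$ variables are equivalent, so $\max_{\cZ_{U'}}|P|=\Omega(M^{-2})$. On the other hand, this maximum is at most $4M$ by \eqref{eq:l1}. This proves \eqref{eq:stable}.

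\paragraph{Step 3: moving away from the zeros.}
If $\cZ_{U_2}$ is a point, we are done by \eqref{eq:stable}. Otherwise replace $\R^r$ by the affine hull of $\cZ_{U_2}$, with coordinates in which $m_{U_2}=0$ and $\Sigma_{U_2}=I$. Then $\B\subseteq\cZ_{U_2}\subseteq\sqrt n\,\B$. For every subflat $U'\subseteq U_2$ it follows that $\Sigma_{U'}\preceq nI$ and $\cE_{U'}(K)\subseteq(K+1)\sqrt n\,\B$. By \eqref{eq:stable}, the coefficients of $P$ are $O(n^{c_1})$. Hence $P$ is $n^{c_2}$-Lipschitz on $n\B$ for a constant $c_2>0$. Put
\[
\lambda=n^{-c_1-c_2-D-2}.
\]

We maintain a flat $U'$ and a subspace $V\subseteq\R^r$, initially $U_2$ and $\R^r$. Let $\Pi$ be the orthogonal projection onto $V$. The coefficients of $X$ on $U'$ will always satisfy
\begin{equation}\label{eq:thin}
\sum_{a\ne0}|(I-\Pi)v_a|\le(r-\dim V)\lambda\sqrt n .
\end{equation}
Let $\Gamma$ be the covariance of $\Pi X$ on $U'$, viewed as an operator on $V$. If $\Gamma$ has an eigenvalue below $\lambda^2$, we replace $V$ by the orthogonal complement in $V$ of a corresponding eigenvector. This preserves \eqref{eq:thin} by the Cauchy--Schwarz inequality.

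Suppose that there is no such eigenvalue. For $x\in\R^r$ and $y\in V$, define
\[
\phi(x)=\Gamma^{-1/2}\Pi(x-m_{U'}),\qquad Q(y)=P(m_{U'}+\Gamma^{1/2}y).
\]
The map $Y=\phi(X)$ has mean $0$ and identity covariance on $U'$. Let $x$ lie in $\cZ_{U'}$, or in $\cE_{U''}(K)$ for some subflat $U''\subseteq U'$. Inequality \eqref{eq:thin} is inherited by subflats, and $m_{U''}\in\cZ_{U'}$. Hence $|(I-\Pi)(x-m_{U'})|\le(K+1)r\lambda\sqrt n\le\lambda n$, and so
\begin{equation}\label{eq:approx}
|P(x)-Q(\phi(x))|\le n^{-c_1-D-1}.
\end{equation}
We check below that $U'$ always has codimension at most $t$ in $U_2$. As $\phi(\cZ_{U'})\subseteq\sqrt n\,\B$, inequalities \eqref{eq:stable} and \eqref{eq:approx} give $\max_{\sqrt n\B}|Q|\ge n^{-c_1}/2$. By equivalence of norms, $\max_{\sqrt n\B}|Q|=O(n^{D/2})\max_{\B}|Q|$. Therefore $\max_{\B}|Q|\ge n^{-c_1-D}$.

Let $y_0$ maximize $|Q|$ on $L\B$. Equivalence of norms, applied to $Q(Ly)$, shows that $|\nabla Q|=O(|Q(y_0)|/L)$ on $2L\B$, with a constant depending only on $r$ and $D$. So we can fix $L=L(r,D,K)\geq 1$ such that
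\begin{equation}\label{eq:far}
|Q(y)|\ge|Q(y_0)|/2\ge n^{-c_1-D}/2\qquad\text{whenever }|y-y_0|\le1+K\sqrt{2r+1}.
\end{equation}
Apply Lemma~\ref{lem:steer} to $Y$ and $y_0$ with $\varepsilon=\frac12(2r+1)^{-r}$. We get a subflat $U''$ on which $Y$ has mean $m$ and covariance $\Sigma$. (If $V=\{0\}$, take $U''=U'$; the first case below applies.)
\begin{itemize}
\item If $|m-y_0|\le1$, then $\phi(\cE_{U''}(K))=m+K\Sigma^{1/2}\B$ lies in the ball from \eqref{eq:far}. By \eqref{eq:approx}, the polynomial $P$ has no zero on $\cE_{U''}(K)$, and we stop.
\item If $|m-y_0|>1$, then $\Sigma$ has an eigenvalue at most $\varepsilon$, so $\det\Sigma\le1/2$. We replace $U'$ by $U''$, which at least halves $\det\Gamma$, and continue.
\end{itemize}
The space $V$ changes at most $r$ times. Whenever we apply Lemma~\ref{lem:steer}, we have $\lambda^{2r}\le\det\Gamma\le n^r$. So we apply it $O(\log n)$ times, and the total codimension in $U_2$ is $O(\sqrt n\log n)\le t$. The process therefore ends in the first case. \qed

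\subsection{Deriving Theorem~\ref{thm:main} and Corollary~\ref{cor:good} from Lemma~\ref{lem:main}}

Take $P_1,\dots,P_s$ and $\ell$ from Theorem~\ref{thm:ksw}. On binary words we can write $\ell(x)=w_0+\sum_i(-1)^{x_i}w_i$. So the restriction $X$ of $\ell$ to $C$ is $n$-sparse. Let $K=10\sqrt r$.

Start with $U=C$. Apply Lemma~\ref{lem:main} to the product of those $P_j$ that are not identically zero on $\cE_U(K)$, and pass to the resulting subflat. If the product vanishes on the new ellipsoid, then it vanishes on its affine hull, and hence so does one of the factors. This factor stays zero for all further subflats, and we repeat the step. After at most $s$ steps, each $P_j$ is identically zero or nowhere zero on $\cE_U(K)$. Ellipsoids are connected, so all the signs are constant there. Thus $U$ has codimension $\tO(\sqrt n)$ in $C$, and $T$ accepts either all or none of the words $x\in\{0,1\}^n$ with $\ell(x)\in\cE_U(K)$.

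Now compare the uniform distributions on $U$ and on $\hull(U)$. They have the same constant positions. In both, the other bits are unbiased, bits in one block are related in the same way, and any two bits in different blocks are independent. So $\ell(x)$ has the same mean and covariance under the two distributions. In both cases it lies in $\cE_U(K)$ with probability at least $0.99$. Since $T$ accepts all of $U$, it accepts at least $99\%$ of $\hull(U)$. This proves (a).

If $T$ recognizes $C$, then $C\cap\hull(U)$ is a subflat containing more than half of $\hull(U)$. Hence it is all of $\hull(U)$, and the indicators of all $N\ge\dim U$ blocks are codewords. Each block then has size at least $\Delta$, so $N\le n/\Delta$. This proves (b).

For the corollary, let $k,\Delta\ge\rho n$ with $\rho>0$ fixed, and take $U$ from (a). It has at least $3\rho n/4$ blocks, and at most $\rho n/4$ of them are larger than $4/\rho$. Choose $J=\lfloor\rho^2n/5\rfloor$ of the other blocks. Their total size is less than $\Delta$. So the $2^J$ translates of $U$ by sums of their indicators are disjoint, and $|\hull(U)|\ge2^J|U|=2^{k+\Omega(n)}$. \qed

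\section{A Transformer Construction for Codes of Large Distance}\label{sec:construction}

We use the existence of good low-density codes \citep[Chapter 2]{gallager}. There is $\rho>0$ such that, for all large $m$ divisible by $4$, some code $C_0\subseteq\F^m$ of distance at least $\rho m$ is defined by $3m/4$ parity checks on four bits each.

The next theorem shows that both terms in Theorem~\ref{thm:main}(b) are needed.

\begin{theorem}\label{thm:construction}
Each of the following families is recognized by a one-layer transformer with two heads and dimension $6$:
\begin{enumerate}
\item[(a)] repetition codes of distance $\Delta$ and dimension $\lfloor n/\Delta\rfloor$, for any $\Delta=\Delta(n)\le n$;
\item[(b)] the Hadamard codes, which have length $2^k-1$, dimension $k$ and distance $2^{k-1}$;
\item[(c)] a family of linear codes, one for each large $n$, of distance $\Omega(n)$ and dimension $\Omega(\sqrt n)$.
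\end{enumerate}
\end{theorem}

\begin{proof}
We first show that two heads can verify one multiplication.

\begin{lemma}\label{lem:product}
There are weights for a one-layer transformer with two heads and dimension $6$ with the following property. For every $n$ and all affine functions $\ell_1,\ell_2,\ell_3\colon\R^n\to\R$, some embedding at length $n$ makes it accept exactly the words $x$ with $\ell_1(x)\ell_2(x)=\ell_3(x)$.
\end{lemma}

\begin{proof}
Adding a constant $c$ to $\ell_1$ and $c\ell_2$ to $\ell_3$ does not change the equation. So we may write $\ell_j(x)=\sum_i f_{ji}(x_i)$ with all $f_{1i}$ positive. Let $\zeta=\ell_3/\ell_1-\ell_2$, and let $\varepsilon_n>0$ be smaller than every nonzero value of $|\zeta|$ on $\{0,1\}^n$. Set
\[
\mathrm E(x_i,i,n)=\big(1,\ \ln f_{1i}(x_i),\ f_{3i}(x_i)/f_{1i}(x_i),\ nf_{2i}(x_i),\ \varepsilon_n,\ 0\big).
\]
The first head uses the second coordinate as its logit and the third as its value, so it outputs $\ell_3/\ell_1$. The second head averages the fourth coordinate uniformly and outputs $\ell_2$. Their difference $\zeta$ is written to the last coordinate. The feed-forward network computes $\varepsilon_n-\ReLU(\zeta)-\ReLU(-\zeta)$, which is positive if $\zeta=0$ and negative otherwise. This is the score of the token $1$. The token $0$ gets the opposite score, and any other token gets zero.
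\end{proof}

One multiplication can certify a whole table of parity checks. The idea is the tensor test of \citet{almss}, with generic real numbers in place of random vectors. Add a dummy position with $x_0=0$. Consider a system consisting of constraints
\begin{equation}\label{eq:table}
x_{p(u)}\oplus x_{p(v)}=x_{q(u,v)}\qquad\text{for all }u,v\in\{1,\dots,m\},
\end{equation}
where $p$ and $q$ are any maps to positions, and of equalities $x_i=x_j$ for the pairs $(i,j)$ in some set $J$. Put $s_i=1-2x_i$. Take algebraically independent reals $g_u,g'_v,e_{ij}$, and let
\[
\ell_1=\sum_ug_us_{p(u)},\qquad \ell_2=\sum_vg'_vs_{p(v)},\qquad
\ell_3=\sum_{u,v}g_ug'_vs_{q(u,v)}+\sum_{(i,j)\in J}e_{ij}(s_i-s_j).
\]
The difference $\ell_3-\ell_1\ell_2$ is a combination of the numbers $g_ug'_v$ and $e_{ij}$, with the integer coefficients $s_{q(u,v)}-s_{p(u)}s_{p(v)}$ and $s_i-s_j$. It vanishes exactly when all constraints hold. By Lemma~\ref{lem:product}, it remains to describe our codes by such systems.

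For (a), equalities suffice. For (b), index the positions by $\F^k$, with the zero vector as the dummy position. The Hadamard code is defined by $x_u\oplus x_v=x_{u+v}$ for all $u,v$.

For (c), let $m$ be the largest multiple of $4$ with $2m^2\le n$. Encode $y\in C_0$ by $m$ copies of $y$, followed by the $m^2$ bits $y_u\oplus y_v$, followed by zeros. The resulting linear code has dimension at least $m/4$ and distance at least $\rho m^2$. Equalities enforce the copies and the zeros, and \eqref{eq:table} enforces the table. Finally, a check $y_a\oplus y_b\oplus y_c\oplus y_d=0$ of $C_0$ is just the equality of the table entries $(a,b)$ and $(c,d)$.
\end{proof}

\begin{remark}
Linearity is essential in Corollary~\ref{cor:good}. Let $N=1+\sum_{j<n/10}2^j\binom nj$. As in the Gilbert--Varshamov argument, choose $w_1,\dots,w_n\in\{1,\dots,N\}$ greedily so that no nonempty signed sum of fewer than $n/10$ of them is zero. The largest level set of $\sum_iw_ix_i$ has distance at least $n/10$ and size at least $2^n/(nN+1)\ge2^{0.4n}$. One layer recognizes it, by Lemma~\ref{lem:product}.
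\end{remark}

\begin{remark}
The least depth at which a good family of linear codes can be recognized is exactly two, since two unmasked layers recognize $C_0$. Assign a check to every position, using all checks. A head whose logit at position $i$ is a large multiple of $2qi-i^2$, with $q$ stored in the embedding of the querying position, retrieves $x_q$ with error at most $1/(100m)$. Four heads retrieve the bits of the check. The feed-forward network applies to their sum the piecewise linear interpolation of parity on $\{0,\dots,4\}$. The second layer averages the results and compares the average with $1/(2m)$.
\end{remark}

\begin{remark}
We do not know whether the logarithmic factors in Theorem~\ref{thm:main} can be removed. Also, Theorem~\ref{thm:construction} uses a length-dependent embedding and very small margins. We do not know whether part (c) holds when the embedding is the sum of a token embedding and a length-independent positional encoding.
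\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:sidon}}

We take for $W$ the span of the approximate periods of a sum of many samples. The use of such sums is inspired by the Kikuchi graph method \citep{agkm}. The bound on $\dim W$ is an entropy form of the lower bound for linear two-query locally decodable codes \citep{gkst}.

Put $\gamma=\delta/(5D^3)$, $R=\sqrt{n/\gamma}$ and $t=\lceil100DR/\gamma\rceil$. Let $Z_N$ be the sum of $N$ independent samples from $\mu$. Let $Z=Z_N$, where $N$ is uniform in $\{Dt+1,\dots,2Dt\}$. Writing $\TV$ for the total variation distance, define
\[
W=\mathrm{span}\{w:\TV(Z,Z+w)\le1/2\}.
\]

\begin{lemma}
We have $\dim W\le4Dt\log_2(n+1)=O(\delta^{-3/2}\sqrt n\log n)$.
\end{lemma}

\begin{proof}
Choose a basis $w_1,\dots,w_j$ of $W$ among the generators, and extend it to a basis of the whole space. The chain rule for the coordinates of $Z$ gives $H(Z)\ge\sum_iH(Z\mid Z\bmod w_i)$, because conditioning does not increase entropy. The binary entropy of $q$ is at least $2\min(q,1-q)$. Hence
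\[
H(Z\mid Z\bmod w_i)\ge\sum_z\min\big(\Pr[Z=z],\Pr[Z=z+w_i]\big)=1-\TV(Z,Z+w_i)\ge1/2 .
\]
On the other hand, $Z$ takes at most $(n+1)^{2Dt}$ values.
\end{proof}

Call a random tuple $\xi=(\xi_1,\dots,\xi_j)$, with $0\le j\le D$, \emph{spread} if
\[
\Pr[\xi_I=x]\le(R/\gamma)^{|I|}\mu^{|I|}(x)\qquad\text{for all nonempty $I\subseteq\{1,\dots,j\}$ and all $x$.}
\]

\begin{lemma}\label{lem:spread}
Let $\xi,\xi'$ be spread tuples, possibly dependent. If $\sum_i\xi_i+\sum_i\xi'_i$ always equals a fixed vector $w$, then $w\in W$.
\end{lemma}

\begin{proof}
We first show that $\TV(Z+\sum_i\xi_i,Z)\le1/4$ when $Z$ is independent of $\xi$. Take a $j\times t$ array of independent samples from $\mu$. For each $i$, overwrite a uniformly random entry of row $i$ with $\xi_i$. Let $f$ be the density of $\xi$ with respect to $\mu^j$, and let $f_I$ be its marginals. The density $g$ of the modified array with respect to the original one is the average of $f$ over all choices of one entry per row.

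Two such choices agree in exactly the rows $I$ with probability at most $t^{-|I|}$. In that case the product of the two values of $f$ has expectation $\mathbb Ef_I^2\le\max f_I\le(R/\gamma)^{|I|}$. Therefore
\[
\mathbb Eg^2\le\Big(1+\frac R{\gamma t}\Big)^j\le e^{0.01}.
\]
So the two arrays are at distance at most $\frac12\sqrt{e^{0.01}-1}<0.1$. Summing their entries and adding further samples, we get $\TV(Z_N+\sum_i\xi_i,Z_{N+j})<0.1$ for every $N\ge Dt$. For our random $N$ we have $\TV(N,N+j)\le1/t\le0.01$, which gives the claimed bound.

The same bound holds for $\xi'$. Since $Z+w+\sum_i\xi_i=Z+\sum_i\xi'_i$, the triangle inequality gives $\TV(Z+w,Z)\le1/2$.
\end{proof}

We can now prove Lemma~\ref{lem:sidon}. Sample $a=(a_1,\dots,a_D)$ from $\mu^D$. Then sample $b=(b_1,\dots,b_D)$ from $\mu^D$ conditioned on having the same sum as $a$. The joint distribution is symmetric in $a$ and $b$. It suffices to show that, with probability at least $1-\delta$, the two tuples are \emph{equivalent}, meaning that they coincide modulo $W$ up to order. Indeed, for each value of the sum, put into $G$ the most probable equivalence class of tuples with that sum. Given the sum, the probability that $a$ and $b$ are equivalent is at most the probability of this class.

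Say that $a_i$ and $b_j$ are \emph{tied} if their values $\alpha,\beta$ satisfy
\[
\Pr[a_i=\alpha,\ b_j=\beta]>R\,\mu(\alpha)\mu(\beta).
\]
An entry is \emph{free} if it is tied to no entry of the other tuple. We exclude the following events for each $a_i$, and the symmetric events for each $b_j$.
\begin{enumerate}
\item The value $\alpha$ of $a_i$ has $\mu(\alpha)<\gamma/n$. This has probability at most $\gamma$.
\item The entry $a_i$ is free, and its value $\alpha$ has $\Pr[a_i=\alpha,\ a_i\text{ is free}]<\gamma\mu(\alpha)$. This has probability at most $\gamma$.
\item The entry $a_i$ is tied to two entries $b_j,b_{j'}$. For fixed $i,j,\alpha$, the values $\beta$ that give a tie have total $\mu$-measure at most $1/R$. The entries $b_j,b_{j'}$ are independent. A union bound over $\alpha$ thus gives probability at most $n/R^2=\gamma$ for each pair $j\ne j'$.
\end{enumerate}
The excluded events have total probability at most $(4D+D^3)\gamma\le\delta$. Consider an outcome outside them. Its ties form a matching.

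Let $a_i,b_j$ be tied, with values $\alpha,\beta$. Condition the distribution of $(a,b)$ on $a_i=\alpha$ and $b_j=\beta$. With respect to $\mu^{D-1}$, the other entries of $a$ then have density at most
\[
\frac{\mu(\alpha)}{R\mu(\alpha)\mu(\beta)}\le\frac n{\gamma R}=R .
\]
So they form a spread tuple. By symmetry, so do the other entries of $b$. All these entries together sum to $\alpha+\beta$, and Lemma~\ref{lem:spread} gives $\alpha+\beta\in W$.

Let $a_i$ be free, with value $\alpha$. Condition on the event that $a_i=\alpha$ and $a_i$ is free, which has probability at least $\gamma\mu(\alpha)$. The other entries of $a$ have density at most $1/\gamma$, so they form a spread tuple. Each single $b_j$ has density at most $R/\gamma$, as it is not tied to $a_i$. Any two or more entries of $b$ have joint density at most $1/(\gamma\mu(\alpha))\le n/\gamma^2\le(R/\gamma)^2$. So the whole tuple $b$ is spread, and Lemma~\ref{lem:spread} gives $\alpha\in W$. Free entries of $b$ lie in $W$ by symmetry.

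Thus matched entries are equal modulo $W$, and all other entries are zero modulo $W$. The tuples are therefore equivalent. \qed

\section{Proof of Lemma~\ref{lem:steer}}

As in \citet{stv} and \citet{twxz}, we track how the sum of the norms of the Fourier coefficients drops when one parity is fixed. Let $\kappa=2r+1$ and $\eta=\varepsilon/(7\kappa L^2)$. Choose a subflat $U'\subseteq U$ that minimizes
\[
\Phi=\frac{|m-y_0|^2}{L^2}+\tr\Sigma+\frac1{\sqrt n}\sum_{a\ne0}|v_a|+\frac{\eta}{\sqrt n}\codim U',
\]
where $m$, $\Sigma$ and $v_a$ are the mean, the covariance and the coefficients of $Y$ on $U'$. For $U$ itself we have $\Phi\le1+r+\sqrt r\le\kappa$. So the minimizer satisfies
\[
\codim U'\le\kappa\sqrt n/\eta,\qquad \tr\Sigma=\sum_{a\ne0}|v_a|^2\le\kappa,\qquad\sum_{a\ne0}|v_a|\le\kappa\sqrt n .
\]

Take $a\ne0$ and $s=\pm1$, and restrict further to $(-1)^{a(y)}=s$. The mean becomes $m+sv_a$. Every pair $\{b,a+b\}$ other than $\{0,a\}$ gives one coefficient $\pm(v_b+sv_{a+b})$. Let $d_a^s\ge0$ be the resulting decrease of $\sum_{b\ne0}|v_b|$, and put
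\[
\gamma_a=\sum_{b\ne0,a}\langle v_b,v_{a+b}\rangle,\qquad g_a=\frac2{L^2}\langle m-y_0,v_a\rangle+\gamma_a .
\]
By minimality, the change in $\Phi$ is nonnegative:
\[
sg_a-(1-L^{-2})|v_a|^2+\frac{\eta-d_a^s}{\sqrt n}\ge0 .
\]
Using both signs, we get $|g_a|\le\eta/\sqrt n$ and $d_a^{+}+d_a^{-}\le2\eta$.

If $|v|\ge|w|$, then $|v+w|+|v-w|\le2\sqrt{|v|^2+|w|^2}\le2|v|+|w|$. So each pair $\{b,a+b\}$ contributes at least $\min(|v_b|,|v_{a+b}|)$ to $d_a^++d_a^-$. Consequently,
\[
\sum_{b\ne0,a}\min(|v_b|,|v_{a+b}|)\le4\eta\qquad\text{for every }a\ne0 .
\]
In a triple of nonzero indices with $a+b+c=0$, one of the three coefficients has the largest norm. By symmetry,
\[
\Big|\sum_{a\ne0}\gamma_av_a\Big|\le\sum_{\substack{a+b+c=0\\ a,b,c\ne0}}|v_a||v_b||v_c|
\le3\sum_{a\ne0}|v_a|^2\sum_{b\ne0,a}\min(|v_b|,|v_{a+b}|)\le12\kappa\eta .
\]
We also have $|\sum_{a\ne0}g_av_a|\le\kappa\eta$. Hence
\[
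|\Sigma(m-y_0)|=\frac{L^2}2\Big|\sum_{a\ne0}(g_a-\gamma_a)v_a\Big|\le\frac{13}2\kappa\eta L^2\le\varepsilon ,
\]
which completes the proof. \qed

\end{document}
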